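# A method of images and closed-form likelihoods for analytic reducible stochastic differential equations with square-root boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider likelihood inference at a fixed observation step for stochastic differential equations whose noise vanishes like a square root at the boundary. The Lie–Trotter pseudo-likelihood of such an equation sums Gaussian terms over the mirror images of each observation. We prove that the true transition density is a sum over the same images. Each term is a Brownian bridge expectation evaluated just off the real space, and each reflection contributes a phase determined by the Feller index.

The result holds in any dimension, without reversibility, for equations reducible to unit noise on a chamber of a reflection group. The drift must be analytic up to the boundary and satisfy a growth condition, and the Feller index must be constant on each face. Under a further Fourier condition, which is automatic when the chamber is bounded, each term is a boundary value of the Borel sum of Aït-Sahalia's closed-form expansion, for every step size. This gives explicit approximations converging to the true density faster than any power of their order, uniformly on compact subsets of the interior. If the assumptions hold uniformly in the parameter and the observations are interior, their maximisers converge to the exact maximum likelihood estimator whenever the exact likelihood is continuous with a unique maximiser.

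**Keywords:** Borel summation, discretely observed diffusions, Feller index, Karlin–McGregor formula, Lamperti transform, Wright–Fisher diffusion

## 1 Introduction

This paper concerns stochastic differential equations (SDEs) of the form

$$dX^i_t=f_i(X_t;\alpha)\,dt+g_i(X^i_t;\alpha)\,dW^i_t,\qquad i=1,\dots,d,\tag{1.1}$$

where $g_i^2$ may have simple zeros at the boundary, so that $g_i$ is only $1/2$-Hölder there. The aim is to estimate $\alpha\in\Theta$ from observations taken at a fixed step $h>0$. Scalar examples are the Cox–Ingersoll–Ross (CIR), Wright–Fisher and $F$ diffusions. Multivariate examples are coupled Wright–Fisher loci, competing Feller populations and the eigenvalues of Wishart processes.

The Lamperti transform $Y=v(X)$, with $v_i'=1/g_i$, reduces (1.1) to

$$dY_t=b(Y_t)\,dt+dW_t\tag{1.2}$$

on a domain $D$. At a face where $g_i^2$ has a simple zero, $b$ has a pole with residue $\gamma-\frac12$, where $\gamma=2f_i/(g_i^2)'$ is the *Feller index*. The inverse map $v^{-1}$ extends evenly across that face. Every state therefore has several preimages, which are mirror images of one another.

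Since the transition density is seldom known, inference usually relies on an explicit substitute. Kessler [17] uses a Gaussian one, and Pilipovic, Samson and Ditlevsen [22, 23] derive theirs from splitting schemes. For $d=1$, Fang, Spanò and Tamborrino [10] construct splitting schemes that preserve the state space. For the CIR process, their Lie–Trotter (LT) density is a sum of Gaussians over the preimages of the observation. Their simulations show robustness to large steps, but their asymptotic theory requires $h\to0$.

At fixed $h$, one needs a sequence of explicit densities converging to the true one. The usual candidate is Aït-Sahalia's closed-form expansion in powers of $h$ [1, 2], whose convergence is the starting point of the fixed-step analysis in [7]. It meets two obstacles at a square-root boundary. First, it already diverges for a Bessel process, unless $\gamma-\frac12$ is an integer (see [27] and Section 5.1). Second, it uses only the drift along the segment joining two observations, and contains no term for reflection at the boundary.

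The first obstacle has been studied for equations without boundaries. Hargé [13] proved Borel summability under moment conditions on the Fourier transforms of the coefficients; see also [3, 20]. With boundaries, there are short-time approximations [8, 24] and representations specific to Wright–Fisher models [26]. Exact image formulae are classical when the transformed potential has no pole, as in the formula of Karlin and McGregor [16]. For integer residues, a two-image ansatz appears in [28], and integrable models are solved by Baker–Akhiezer functions [6], which are integrated over imaginary translates of $\mathbb R^d$ in [11]. For non-integer residues, the closest results known to us are the Weyl group expansions of Heckman and Opdam [14], the exchange phases of the Calogero model [21], and Koike's connection formulae for scalar ordinary differential equations [18]. These rely on integrability or on dimension one.

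We show that the sum over preimages in the LT density of [10] has an exact counterpart, which needs neither restriction. Under Assumptions 1 and 2 below (reflection symmetry, constant Feller indices, analyticity and a growth condition), we obtain:

1. An exact method of images, valid in every dimension and for every $h>0$ (Theorem 3.2), which:
   - (i) covers unattainable, reflecting and absorbing boundaries, and non-gradient drifts;
   - (ii) assigns the phase $e^{\pm i\pi(\gamma-1/2)}$ to each reflection, extending the Karlin–McGregor formula to arbitrary indices (Corollary 3.3).
2. Convergent closed-form likelihoods, under the additional Fourier condition in Assumption 3:
   - (i) each image term is a boundary value of the Borel sum of Aït-Sahalia's expansion (Theorem 4.1);
   - (ii) finite linear combinations of its coefficients and their derivatives converge superpolynomially on interior compact sets (Theorem 4.2);
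   - (iii) the resulting estimators converge to the exact maximum likelihood estimator (MLE), under the conditions of Corollary 4.3.

Section 2 sets out the model and the approximations. Section 3 states the exact formula, and Section 4 its consequences for inference. Section 5 treats examples, and Section 6 discusses the limits of the results. Proofs are given in Appendices A and B.

## 2 Model and properties

Points $x,y$ refer to the coordinates of (1.2). For complex vectors, $z\cdot z'=\sum_i z_iz_i'$. We write

$$\phi_h(z)=(2\pi h)^{-d/2}e^{-z\cdot z/2h},\qquad T_a=\{z\in\mathbb C^d:|\operatorname{Im}z|<a\}.$$

Let $\ell_1,\dots,\ell_J$ be non-constant real affine functions, let each $s_j$ be either $\ell_j$ or $\sin\ell_j$, and let $k_j\in\mathbb R$. Put

$$\psi(y)=\prod_{j=1}^J|s_j(y)|^{k_j}.$$

A *mirror* is a hyperplane $H$ on which some $s_j$ vanishes. Its exponent $k_H$ is the sum of the corresponding $k_j$. For a square-root face of (1.1), $k_H=\gamma-\frac12$.

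**Assumption 1.** The set of mirrors and the function $\psi$ are invariant under the group $G$ generated by the orthogonal reflections in the mirrors. The domain $D$ is a chamber, that is, a component of the complement of the mirrors.

The group $G$ then acts simply transitively on the chambers [4, Ch. VI]. We denote the linear part of $w\in G$ by $\bar w$.

**Assumption 2.** The drift is $b=b_1+\nabla U$, with $b_1=\nabla\log\psi+\beta$. For some $a>0$:

- (i) $\beta$ and $U$ are real on $\mathbb R^d$ and holomorphic on $T_a$, with $\beta(wz)=\bar w\beta(z)$ and $U(wz)=U(z)$ for all $w\in G$;
- (ii) $\beta$ is bounded on $T_a$;
- (iii) the real part of $V=\Delta U+\nabla U\cdot\nabla U+2b_1\cdot\nabla U$ is bounded below on $T_a$.

The normal derivative of an invariant function vanishes on each mirror, so $V$ is holomorphic on $T_a$. The term $\nabla U$ allows unbounded confining drifts.

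We specify the boundary behaviour through a martingale problem. Let $Y^1$ be a continuous $\bar D$-valued process, started at $x\in D$, such that

$$u(t,Y^1_t)-\int_0^t(\partial_s+\tfrac12\Delta+b_1\cdot\nabla)u(s,Y^1_s)\,ds$$

is a local martingale for every smooth $G$-invariant $u$. We assume throughout that such a process exists. As usual, the law of the solution of (1.2) is then given by Girsanov's formula,

$$\mathbb E F(Y_h)=\mathbb E\Big[F(Y^1_h)\exp\Big(U(Y_h^1)-U(x)-\tfrac12\int_0^hV(Y^1_s)\,ds\Big)\Big].\tag{2.1}$$

In the examples of Section 5, this is the standard solution of the SDE.

The last assumption is needed only in Section 4.

**Assumption 3.** The components of $\beta$ and the function $V$ are Fourier transforms of complex measures $\mu$ with $\int e^{a|\xi|}|\mu|(d\xi)<\infty$.

**Remark 1.** If $D$ is bounded, then $G$ contains a lattice of translations, and $\beta$ and $U$ are periodic. After decreasing $a$, Assumptions 2(ii), 2(iii) and 3 follow from Assumption 2(i).

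### 2.1 The shifted kernel

Fix a unit vector $\rho$ parallel to no mirror. Let $\mathcal C$ be the component containing $\rho$ of the set $\{\theta:\nabla\ell_j\cdot\theta\ne0\text{ for all }j\}$. No $s_j$ vanishes on the convex set

$$\mathcal W=\{z\in T_a:\operatorname{Im}z\in\mathcal C\},$$

so $b$ is holomorphic there. Moreover, $b_1$ is bounded when $\operatorname{Im}z$ stays in a compact subset of the base of $\mathcal W$.

For $0<\delta<a$ and $x,y\in\mathbb R^d$, define

$$p_h^\delta(x,y)=\phi_h(y-x)\,\mathbb E\exp\Big(\int_0^hb(Z_s)\cdot dZ_s-\frac12\int_0^hb(Z_s)\cdot b(Z_s)\,ds\Big),\tag{2.2}$$

where $Z-i\delta\rho$ is a real Brownian bridge from $x$ to $y$ in time $h$. For a regular drift and $\delta=0$, this is the bridge representation of Dacunha-Castelle and Florens-Zmirou [9]. Here the bridge crosses the mirrors freely, and the shift keeps it away from the poles.

### 2.2 Closed-form approximations

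Write $r=z'-z$ and $\mathcal L^*u=\frac12\Delta u-\operatorname{div}(bu)$, acting on $z'$. The coefficients of Aït-Sahalia's expansion $\phi_h(r)\sum_mc_mh^m$ are

$$\begin{aligned}c_0(z,z')&=\exp\int_0^1r\cdot b(z+ur)\,du,\\ c_m(z,z')&=c_0(z,z')\int_0^1u^{m-1}\frac{\mathcal L^*c_{m-1}}{c_0}(z,z+ur)\,du.\end{aligned}\tag{2.3}$$

They are holomorphic on $\mathcal W\times\mathcal W$.

We replace $h^m$ by weights obtained from Borel summation with a conformal map, a classical device [19]. Let $R_h$ have density $(\sigma/h)e^{-\sigma^2/2h}$ on $(0,\infty)$. For $\kappa>0$, put $\Phi(\zeta)=\kappa\log\frac{1+\zeta}{1-\zeta}$. Let $P_{M,m}$ be the Taylor polynomial of degree $2M$ at zero of $(\Phi^2/2)^m/m!$, and set

$$\lambda_{M,m}=\mathbb E\,P_{M,m}\Big(\tanh\frac{R_h}{2\kappa}\Big),\qquad n_M=\Big\lfloor\frac{\kappa^2(\log M)^2}{20h}\Big\rfloor.$$

The weights depend only on $M$, $m$, $h$ and $\kappa$. The approximation of order $M$ is the finite sum

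$$p^{(M)}_h(x,y)=\operatorname{Re}\!\!\sum_{\substack{w\in G\\|wy-x|\le\log M}}\!\!\phi_h(wy-x)\sum_{m=0}^M\lambda_{M,m}\sum_{j=0}^{n_M}\frac{(-\delta)^j}{j!}\,\partial_\delta^j\,c_m(x+i\delta\rho,\,wy+i\delta\rho).\tag{2.4}$$

The innermost sum extrapolates from the shift $\delta$ back to zero. For observations $X_{t_0},\dots,X_{t_N}$, the pseudo-likelihood is

$$L^{(M)}_N(\alpha)=\prod_{n=1}^N\frac{p_h^{(M)}\big(v(X_{t_{n-1}}),v(X_{t_n});\alpha\big)}{\prod_ig_i(X^i_{t_n};\alpha)}.\tag{2.5}$$

## 3 Exact transition densities via images

We first state the result that connects the process in $D$ with the shifted kernel. It says that the backward equation preserves analyticity in a tube of fixed width, including at the corners of $D$.

**Proposition 3.1 (Persistence of analyticity).** *Let Assumptions 1 and 2 hold. Let $F$ and $V_0$ be bounded, $G$-invariant and holomorphic on $T_a$. Then the problem*

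$$\partial_tu=\tfrac12\Delta u+b_1\cdot\nabla u-\tfrac12V_0u,\qquad u(0,\cdot)=F,$$

*has a smooth solution which is $G$-invariant and holomorphic on $T_{a/4}$ for all $t\ge0$, and bounded there on bounded time intervals.*

**Theorem 3.2 (Method of images).** *Let Assumptions 1 and 2 hold, and let $h>0$.*

*(i) For every compact $\mathcal K\subset D$ there are $\delta_1,C>0$ with the following property. For $x,y\in\mathcal K$ and $w\in G$, the function $\delta\mapsto p_h^\delta(x,wy)$ extends holomorphically to $|\delta|<\delta_1$, where it is bounded by $Ce^{-|wy-x|^2/4h}$.*

*(ii) For $x\in D$, the law of $Y_h$ restricted to $D$ has the continuous density*

$$p_h(x,y)=\sum_{w\in G}\ \lim_{\delta\downarrow0}\,p_h^\delta(x,wy).\tag{3.1}$$

The terms in (3.1) are in general complex and depend on $\rho$. Their sum is non-negative and independent of $\rho$. For gradient drifts, the phases can be separated explicitly.

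**Corollary 3.3.** *Under Assumptions 1 and 2 with $\beta=0$, put $q=b\cdot b+\operatorname{div}b$. Then*

$$p_h(x,y)=\frac{\psi(y)e^{U(y)}}{\psi(x)e^{U(x)}}\sum_{w\in G}\omega(w)\,\phi_h(wy-x)\lim_{\delta\downarrow0}\mathbb E\exp\Big(-\frac12\int_0^hq(Z_s)\,ds\Big),\tag{3.2}$$

*where $Z-i\delta\rho$ is a Brownian bridge from $x$ to $wy$, and*

$$\omega(w)=\exp\Big(-i\pi\sum_H\epsilon_Hk_H\Big).$$

*The last sum runs over the mirrors separating $D$ from $wD$. The sign $\epsilon_H$ is $+1$ if $wy-x$ and $\rho$ cross $H$ in the same direction, and $-1$ otherwise.*

**Remark 2.** In Lamperti coordinates, the LT density of [10] has the form $\sum_w\phi_h(wy-\tilde x)$, where $\tilde x$ is the starting point moved by the drift flow. It uses the same images as (3.2), with every phase equal to one. The exact phase of a reflection equals one only when $\gamma\in\frac12+2\mathbb Z$.

## 4 Parameter inference via closed-form expansions

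### 4.1 Convergence of the pseudo-likelihood

**Theorem 4.1 (Borel summation of the image terms).** *Let Assumptions 1–3 hold, and let $0<\delta<a$. There are $a',C>0$ such that, for all $x,y\in\mathbb R^d$, with $z=x+i\delta\rho$ and $z'=y+i\delta\rho$, the series*

$$\mathcal B(\sigma)=\sum_{m\ge0}c_m(z,z')\frac{(\sigma^2/2)^m}{m!}$$

*converges near zero and extends holomorphically to $|\operatorname{Im}\sigma|<a'$. In that strip,*

$$|\mathcal B(\sigma)|\le\big|e^{U(z')-U(z)}\big|\,e^{C(|y-x|+|\sigma|)}.$$

*For every $h>0$,*

$$p_h^\delta(x,y)=\phi_h(y-x)\,\mathbb E\,\mathcal B(R_h).\tag{4.1}$$

*The constants are locally uniform in $\delta$.*

**Theorem 4.2 (Convergence at every step size).** *Let Assumptions 1–3 hold, let $h>0$, and let $\mathcal K\subset D$ be compact. For every sufficiently small $\delta>0$, and then every sufficiently small $\kappa>0$, there is $C$ such that*

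$$\sup_{x,y\in\mathcal K}\big|p_h^{(M)}(x,y)-p_h(x,y)\big|\le C\exp\Big(-\frac{\kappa^2(\log M)^2}{30h}\Big),\qquad M\ge2.$$

### 4.2 Convergence of the estimators

Suppose that $\Theta$ is compact and that the state space of $X$ does not depend on $\alpha$. We say that Assumptions 1–3 hold *uniformly* if the following are true.

- The quantities $a$, $J$, $\rho$ and the bounds in the assumptions do not depend on $\alpha$.
- The numbers $|k_j|$, $|\nabla\ell_j|$ and $|\nabla\ell_j\cdot\rho|^{-1}$ are bounded, and $U$ is locally bounded on $T_a$, uniformly in $\alpha$.
- On each compact set of interior states, $v$, $1/g_i$ and the reciprocal distance of $v$ from the mirrors are bounded uniformly in $\alpha$.

**Corollary 4.3.** *Fix $h>0$, and let Assumptions 1–3 hold uniformly. Suppose that, almost surely, the observations are interior and the exact likelihood is continuous with a unique maximiser $\hat\alpha_N$. Then there is a deterministic sequence $(M_l,\delta_l,\kappa_l)$ with the following property. If $\hat\alpha_{N,l}$ is an estimator maximising the corresponding function (2.5) to within $1/l$, then $\hat\alpha_{N,l}\to\hat\alpha_N$ almost surely as $l\to\infty$, for every $N$. Consequently, there are $l_N$ such that*

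$$\sqrt N\,(\hat\alpha_{N,l_N}-\hat\alpha_N)\xrightarrow{\ \mathbb P\ }0.$$

Thus $\hat\alpha_{N,l_N}$ is consistent and asymptotically normal at rate $\sqrt N$ whenever the exact MLE is. The form of this statement follows [1].

## 5 Examples

### 5.1 Pearson diffusion class

**The CIR process.** Here $D=(0,\infty)$, $G=\{\pm1\}$, $\psi(y)=|y|^k$ and $U$ is quadratic, so Theorem 3.2 applies. It also applies to the Ahn–Gao model, which is the reciprocal of a CIR process.

The Bessel case $U=0$ provides a check. Recursion (2.3) gives

$$c_m(z,z')=\Big(\frac{z'}z\Big)^k\frac{(k)_m(1-k)_m}{m!\,(2zz')^m},$$

where $(\cdot)_m$ is the rising factorial. Hence $\sum c_mh^m$ diverges unless $k\in\mathbb Z$. Its Borel sum is $(z'/z)^k\sqrt{2\zeta/\pi}\,e^\zeta K_\nu(\zeta)$, with $\zeta=-zz'/h$ and $\nu=k-\frac12$. Taking $\rho=-1$ and $t=xy/h$, formula (3.1) becomes

$$p_h(x,y)=\Big(\frac yx\Big)^k\frac{\sqrt{xy}}h\,e^{-(x^2+y^2)/2h}\cdot\frac i\pi\big[K_\nu(e^{i\pi}t)-e^{-i\pi\nu}K_\nu(t)\big].$$

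The last factor equals $I_\nu(t)$, which recovers the known density.

**The $F$ diffusion.** After rescaling time, $X=\sinh^2(Y/2)$ and

$$b(y)=\tfrac k2\coth\tfrac y2+\tfrac{k'}2\tanh\tfrac y2$$

for constants $k,k'$. Take $\psi=|y|^k$ and $\beta=0$. Then $V=b^2+b'-k(k-1)y^{-2}$ is holomorphic in a strip, where it equals a constant plus $O(|y|^{-2})$ at infinity. Assumptions 1–3 hold.

**Compact intervals.** Let $f$ and $g^2$ be analytic on a closed interval. Suppose that $g^2$ is positive inside with simple zeros at both ends, and that the Feller indices are non-negative. Then $D=(0,L)$, and $v^{-1}$ solves $u''=\frac12(g^2)'(u)$ with $u'(0)=u'(L)=0$. It is therefore analytic and even about both endpoints. Assumptions 1–3 hold with $U=0$ and

$$\psi(y)=\Big|\sin\frac{\pi y}{2L}\Big|^{\gamma_0-1/2}\Big|\cos\frac{\pi y}{2L}\Big|^{\gamma_1-1/2}.$$

This includes the Wright–Fisher diffusion with any analytic selection function.

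### 5.2 Interacting populations

Consider the coupled Wright–Fisher system

$$dX^i=\Big[\tfrac12\gamma_i^0(1-X^i)-\tfrac12\gamma_i^1X^i+X^i(1-X^i)S_i(X)\Big]dt+\sqrt{X^i(1-X^i)}\,dW^i,$$

with $\gamma_i^0,\gamma_i^1\ge0$ and any $S$ analytic near $[0,1]^d$. Setting $X^i=\sin^2(Y^i/2)$ gives $D=(0,\pi)^d$. The function $\psi$ is a product of the scalar functions above, and $\beta_i=\frac12\sin(y_i)\,S_i(v^{-1}(y))$. Assumptions 1–3 hold whether or not $S$ is a gradient.

Next, consider the competing Feller populations

$$dX^i=\Big[\tfrac12\gamma_i+X^i\Big(r_i-\sum_jA_{ij}X^j\Big)\Big]dt+\sqrt{X^i}\,dW^i,$$

where $\gamma_i\ge0$ and $A$ is symmetric with $A_{ij}\ge0$ and $A_{ii}>0$. Here $\psi=\prod_i|y_i|^{\gamma_i-1/2}$ and

$$U=\tfrac14\sum_ir_iy_i^2-\tfrac1{32}\sum_{i,j}A_{ij}y_i^2y_j^2.$$

The function $V$ is a polynomial of degree six with positive leading form, so Theorem 3.2 applies. Assumption 3 fails for this model.

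### 5.3 Particle systems

Dyson's Brownian motion has $\psi=\prod_{i<j}|y_i-y_j|^k$ with $k>0$, $\beta=0$ and $U=0$; see [5, 25] for its construction. Choose $\rho\in D$, and let $\operatorname{inv}(w)$ count the inversions of a permutation. Corollary 3.3 gives

$$p_h(x,y)=\frac{\psi(y)}{\psi(x)}\sum_{w\in S_d}e^{i\pi k\operatorname{inv}(w)}\phi_h(wy-x)\lim_{\delta\downarrow0}\mathbb E\exp\Big(-\int_0^h\sum_{i<j}\frac{k(k-1)}{(Z^i_s-Z^j_s)^2}\,ds\Big).$$

For $k=1$, the sum is the Karlin–McGregor determinant. The Laguerre (Wishart eigenvalue) processes correspond to $\psi=\prod_i|y_i|^k\prod_{i<j}|y_i^2-y_j^2|^{k'}$ with $k,k'>0$. Both families satisfy Assumptions 1–3.

## 6 Conclusion

Under Assumptions 1 and 2, the sum over preimages in the LT pseudo-likelihood has an exact version in every dimension. A small imaginary shift removes the boundary singularity, and the Feller indices reappear as phases. With Assumption 3, the usual closed-form coefficients, evaluated at the images, determine the likelihood at any observation step.

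The results exclude Feller indices that vary along a face, as in migration models, and irreducible equations such as the multi-allele Wright–Fisher diffusion. Theorem 4.2 is not uniform up to the boundary, and the sequence in Corollary 4.3 is not explicit. At finite order, (2.4) need not be a probability density. We have not studied its numerical performance.

## A Proofs of the image formula

Constants $C$ may change from line to line.

### A.1 Auxiliary results

**Lemma A.1 (Bochner's tube theorem; [15, Theorem 2.5.10]).** *If $\Omega\subset\mathbb R^d$ is open and connected, every holomorphic function on $\mathbb R^d+i\Omega$ extends holomorphically to $\mathbb R^d+i\operatorname{conv}\Omega$.*

Applying this to $1/(u-\lambda)$ shows that the extension of $u$ takes no new values. In particular, its supremum norm is unchanged.

The next lemma is the classical interior analyticity of solutions of parabolic equations.

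**Lemma A.2.** *Let $u$ be a bounded smooth solution of $\partial_tu=\varsigma\Delta u+A\cdot\nabla u+Bu$ on $(h/2,h]\times\{y\in\mathbb R^n:|y|<r_0\}$, where $\varsigma>0$. Suppose that $A$ and $B$ are holomorphic and bounded by $C_0$ on the complex ball of radius $r_0$. Then $u(h,\cdot)$ extends holomorphically to a complex ball of radius $r_1$, where it is bounded by $C\sup|u|$. Here $r_1$ and $C$ depend only on $n,\varsigma,h,r_0,C_0$.*

*Proof.* For the same equation with a source $F$, the interior gradient estimate on a parabolic cylinder of radius $\varepsilon\le1$ bounds the gradient at its top centre by $C(\varepsilon^{-1}\sup|u|+\varepsilon\sup|F|)$. Fix $N$, and take $N+1$ nested cylinders with gaps of order $1/N$. Let $M_j$ be the supremum of the spatial derivatives of order $j$ on the $j$th cylinder. Leibniz's rule and Cauchy's estimates for $A$ and $B$ give

$$M_{j+1}\le CNM_j+\frac CN\sum_{i=1}^j(CN)^i(M_{j-i+1}+M_{j-i}),\qquad j<N.$$

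By induction, $M_N\le(C'N)^N\sup|u|$ with $C'$ independent of $N$. The Taylor series gives the extension. ∎

For $z\in\mathcal W$ and $r\in\mathbb R^d$, let $Z_s=z+sr/t+B_s$, where $B$ is a Brownian bridge from $0$ to $0$ in time $t$. Define

$$\Gamma_t(z,z+r)=\phi_t(r)\,\mathbb E\exp\Big(\int_0^tb_1(Z_s)\cdot dZ_s-\frac12\int_0^t(b_1\cdot b_1+V)(Z_s)\,ds\Big).\tag{A.1}$$

Itô's formula for $U(Z)$ gives

$$p_h^\delta(x,y)=e^{U(z')-U(z)}\,\Gamma_h(z,z'),\qquad z=x+i\delta\rho,\quad z'=y+i\delta\rho.\tag{A.2}$$

**Lemma A.3.** *In (A.1), let $V$ be any holomorphic function on $T_a$ whose real part is bounded below.*

*(i) The function $\Gamma_t(z,z+r)$ is holomorphic in $z\in\mathcal W$ and continuous in $r$. For $t\le h$, it is bounded by $Ce^{C|r|}\phi_t(r)$. The constant depends only on $d$, $h$, $\inf\operatorname{Re}V$ and the supremum of $|b_1|$ on $z+\mathbb R^d$.*

*(ii) If $V$ is bounded, then on each plane $z+\mathbb R^d$, $\Gamma$ is the fundamental solution of $\partial_t=\frac12\Delta+b_1\cdot\nabla-\frac12V$. It represents every smooth solution that is bounded together with its gradient.*

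*Proof.* Write $dZ_s=(r/t)\,ds+d\tilde W_s-B_s(t-s)^{-1}ds$, with $\tilde W$ a Brownian motion. The first term contributes at most $C|r|$ to the exponent. The second contributes a martingale with bounded quadratic variation. The third contributes at most $C\int_0^t|B_s|(t-s)^{-1}ds$, which has all exponential moments by Fernique's theorem.

Hölder's inequality therefore bounds the exponential in every $L^p$ by $C_pe^{C|r|}$. The terms involving $b_1$ are holomorphic in $z$ and continuous in $r$ as $L^p$-valued functions. The factor $\exp(-\frac12\int V)$ is bounded and has these properties pathwise. This proves (i).

For (ii), let $u$ be such a solution. Take $Z$ to be $z$ plus an unconditioned Brownian motion, and multiply $u(t-s,Z_s)$ by the exponential in (A.1), taken up to time $s$. By Itô's formula the product is a martingale. Conditioning on $Z_t$ gives

$$u(t,z)=\int_{\mathbb R^d}\Gamma_t(z,z+r)\,u(0,z+r)\,dr.$$

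The parametrix construction [12, Ch. 9] gives a continuous fundamental solution representing the same solutions for smooth compactly supported data. The two kernels coincide. ∎

### A.2 Proof of Proposition 3.1

Put $\mathcal A=\Delta+2b_1\cdot\nabla-V_0$, and write $\|\cdot\|_r$ for the supremum norm on $T_r$. We first solve the wave problem

$$\partial_t^2\Psi=\mathcal A\Psi,\qquad\Psi(0)=F,\qquad\partial_t\Psi(0)=0.\tag{A.3}$$

*Step 1: all times, in $\mathcal W$.* For $z\in\mathcal W$, solve (A.3) in the real variable $y$, with the coefficients and the datum evaluated at $z+y$. These are holomorphic in $z$ and bounded with all derivatives, locally uniformly in $\operatorname{Im}z$. The energy estimates on backward light cones give a unique smooth solution $\Psi_z(t,y)$, holomorphic in $z$, and

$$|\Psi_z|+|\partial_t\Psi_z|\le Ce^{C|t|}.$$

By uniqueness, $\Psi_z(t,y)=\Psi_{z+y}(t,0)$. Thus $\Psi^+(t,z)=\Psi_z(t,0)$ solves (A.3) on $\mathbb R\times\mathcal W$. It satisfies the bound above when $\operatorname{Im}z$ is restricted to a compact subset of the base of $\mathcal W$.

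*Step 2: short times, in a full tube.* For invariant holomorphic $u$ and $r'<r\le a$, we claim that

$$\|\mathcal Au\|_{r'}\le C(r-r')^{-2}\|u\|_r.\tag{A.4}$$

The only singular terms are $\nabla\ell_j\cdot\nabla u$ multiplied by $1/\ell_j$ or $\cot\ell_j$. These multipliers are bounded unless $\ell_j(z)$ lies within distance one of a pole. In that case, let $z^\circ$ be the orthogonal projection of $z$ onto the corresponding complexified mirror. The segment from $z$ to $z^\circ$ lies in $T_{r'}$, and $\nabla\ell_j\cdot\nabla u(z^\circ)=0$ by invariance. The singular term is therefore at most $C\|\nabla^2u\|_{r'}$. Cauchy's estimates give (A.4), and $\mathcal Au$ is again invariant and holomorphic.

Iterating (A.4) gives $\|\mathcal A^nu\|_{a/4}\le(Cn^2)^n\|u\|_{a/2}$. Hence there is $\tau>0$ such that

$$\sum_{n\ge0}\Big(\frac{t^{2n}}{(2n)!}\mathcal A^nu_0+\frac{t^{2n+1}}{(2n+1)!}\mathcal A^nu_1\Big)$$

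solves the wave equation on $T_{a/4}$ for $|t|\le\tau$, for any bounded invariant holomorphic data $u_0,u_1$ on $T_{a/2}$. This solution and its time derivative are bounded by $C(\|u_0\|_{a/2}+\|u_1\|_{a/2})$.

*Step 3: recovering the lost width.* Let $B_r\subset\mathbb R^d$ be the open ball of radius $r$. The linear parts $\bar w$ form a finite reflection group, so the cones $\bar w\mathcal C$ are disjoint and have dense union. We can therefore choose a convex open set $\Omega_0$, relatively compact in $\mathcal C\cap B_a$, which meets $B_{a/4}$ and satisfies

$$\operatorname{conv}\bigcup_{\bar w}\bar w\Omega_0\supset B_{a/2}.$$

The set $\Omega=B_{a/4}\cup\bigcup_{\bar w}\bar w\Omega_0$ is open and connected.

Suppose that at time $t_0$ we have bounded invariant holomorphic Cauchy data on $T_{a/2}$, which agree with those of $\Psi^+$ where $\operatorname{Im}z\in\Omega_0$. This holds at $t_0=0$. Step 2 gives a solution $\Psi$ on $T_{a/4}$ for $|t-t_0|\le\tau$. By uniqueness on each plane $\mathbb R^d+i\theta$, it equals $\Psi^+$ when $\theta\in\Omega_0\cap B_{a/4}$.

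For each $\bar w$, choose one $w\in G$ with that linear part. Extend $\Psi$ to $\mathbb R^d+i\bar w\Omega_0$ by the formula $\Psi^+(t,w^{-1}z)$. The definitions agree on overlaps because $\Psi$ is invariant. Lemma A.1 now extends $\Psi(t)$ and $\partial_t\Psi(t)$ from $\mathbb R^d+i\Omega$ to $T_{a/2}$. The extensions are invariant by the identity theorem.

The hypothesis thus holds again at time $t$. With $N(t)=\|\Psi(t)\|_{a/2}+\|\partial_t\Psi(t)\|_{a/2}$, we have

$$N(t)\le CN(t_0)+Ce^{C|t|},\qquad|t-t_0|\le\tau.$$

By induction, (A.3) has an invariant holomorphic solution for all $t\in\mathbb R$, with $N(t)\le Ce^{C|t|}$. It is even in $t$.

*Step 4: the parabolic equation.* Following the classical transmutation formula [29], set

$$u(t,z)=\int_{\mathbb R}(2\pi t)^{-1/2}e^{-s^2/2t}\,\Psi(s,z)\,ds.$$

The exponential bound and (A.4) justify differentiation under the integral and two integrations by parts. They give $\partial_tu=\frac12\mathcal Au$ on $T_{a/4}$, with $u(0)=F$. ∎

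### A.3 Proof of Theorem 3.2

We first take $V$ in (A.1) to be any bounded invariant holomorphic function on $T_a$, real on $\mathbb R^d$. Define the finite measure

$$\mu_x(dy)=\mathbb E\Big[e^{-\frac12\int_0^hV(Y^1_s)ds};\ Y^1_h\in dy\Big].$$

*Step 1: continuing the kernel to real points.* Choose $r_0$ so that the complex balls of radius $3r_0$ centred in $G\mathcal K$ lie in $T_{a/4}$ and miss the complexified mirrors. By invariance, the coefficients are bounded uniformly on the concentric balls of radius $2r_0$.

Let $\Pi_\delta=\mathbb R^d+i\delta\rho$, with $0<\delta\le r_0$. On $\Pi_\delta$, the kernel $\Gamma$ solves the backward equation in $z$ and the forward equation in $z'$. Averaging the two gives a parabolic equation in $2d$ variables. We apply Lemma A.2 in $z$ around $x+i\delta\rho$, and in $(z,z')$ around $(x+i\delta\rho,wy+i\delta\rho)$. The radius $r_1\le r_0$ that it provides does not depend on $\delta$.

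Put $\eta=r_1/10$ and $\delta_0=\eta/2$. Starting from $\Pi_{\delta_0}$, we obtain two holomorphic extensions of $\Gamma_h$:

- in $z$, to $|z-x|<3\eta$, for every $z'\in\Pi_{\delta_0}$;
- in $(z,z')$, to $|z-x|<3\eta$ and $|z'-wy|<3\eta$, for every $w\in G$.

By Lemma A.3(i), both satisfy

$$|\Gamma_h(z,z')|\le Ce^{-|\operatorname{Re}z'-x|^2/3h},\tag{A.5}$$

uniformly in $x,y\in\mathcal K$.

*Step 2: testing against Gaussians.* Each chamber contains one point of the orbit $Gy$, so these points are at least $6r_0$ apart. Therefore

$$F_\varepsilon(z)=\sum_{w\in G}\phi_\varepsilon(z-wy)$$

is entire, invariant and bounded on $T_a$. Let $u_\varepsilon$ be the solution from Proposition 3.1 with datum $F_\varepsilon$ and $V_0=V$. The martingale problem gives $u_\varepsilon(h,x)=\int F_\varepsilon\,d\mu_x$. Lemma A.3(ii) gives

$$u_\varepsilon(h,z)=\int_{\Pi_{\delta_0}}\Gamma_h(z,z')F_\varepsilon(z')\,dz',\qquad z\in\Pi_{\delta_0}.$$

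Both sides are holomorphic on $|z-x|<3\eta$. We may thus set $z=x$ and obtain

$$\int F_\varepsilon\,d\mu_x=\int_{\Pi_{\delta_0}}\Gamma_h(x,z')F_\varepsilon(z')\,dz'.\tag{A.6}$$

*Step 3: deforming the plane.* Take a smooth $\chi:\mathbb R^d\to[0,1]$ with bounded gradient, equal to zero within distance $\eta$ of $Gy$ and to one beyond distance $2\eta$. By Stokes' theorem, we may replace the plane in (A.6) by

$$\Sigma=\{y'+i\delta_0\chi(y')\rho:\ y'\in\mathbb R^d\}.$$

Indeed, the deformation takes place inside the balls $|z'-wy|<3\eta$, where the integrand is holomorphic.

For $z'\in\Sigma$ with real part $y'$ and $|y'-wy|\ge\eta$, the bound $|\operatorname{Im}z'|\le\eta/2$ gives

$$|\phi_\varepsilon(z'-wy)|\le(2\pi\varepsilon)^{-d/2}e^{-3|y'-wy|^2/8\varepsilon}.$$

The sum of these terms over $w$ tends to zero uniformly in $y'$ as $\varepsilon\to0$. By (A.5), so does its contribution to the integral.

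What remains is, for each $w$, the integral of $\Gamma_h(x,\cdot)\phi_\varepsilon(\cdot-wy)$ over the real ball of radius $\eta$ around $wy$. The right side of (A.6) therefore converges to $\sum_w\Gamma_h(x,wy)$, uniformly in $y\in\mathcal K$.

On the left side, the terms with $w\ne\mathrm{id}$ vanish in the limit, because $wy$ is at distance at least $3r_0$ from $\bar D$. The remaining term is $(\phi_\varepsilon*\mu_x)(y)$, and these functions converge weakly to $\mu_x$. Since $\mathcal K$ is arbitrary,

$$\mu_x(dy)=\sum_{w\in G}\Gamma_h(x,wy)\,dy\qquad\text{on }D.\tag{A.7}$$

*Step 4: removing the bound on $V$.* Let $V$ be as in Assumption 2, with $\operatorname{Re}V\ge-C_0$ and $C_0\ge0$. Put

$$V_n=\frac{V+C_0}{1+(V+C_0)/n}-C_0.$$

These functions are bounded, invariant and holomorphic. They converge pointwise to $V$, and they satisfy $\operatorname{Re}V_n\ge-C_0$ and $|V_n|\le|V|+2C_0$. Hence $\eta$ and (A.5) are uniform in $n$.

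The kernels converge on $\Pi_{\delta_0}\times\Pi_{\delta_0}$ by dominated convergence in (A.1). By Montel's theorem and the identity theorem, their extensions near $(x,wy)$ also converge. The measures converge in total variation. Thus the extension near $(x,wy)$, its bound (A.5) and the identity (A.7) hold for $V$.

*Step 5: conclusion.* By (A.2) and Lemma A.3(i), $\delta\mapsto p_h^\delta(x,wy)$ is holomorphic for $0<\operatorname{Re}\delta<a$. The right side of (A.2), formed with the extension of $\Gamma_h$, is holomorphic for $|\delta|<3\eta$. The two agree when $\operatorname{Re}\delta=\delta_0$, since an imaginary change of $\delta$ is a real translation. They therefore agree on the whole overlap.

The function $U$ is bounded near $G\mathcal K$ by invariance, so (A.5) proves (i) with $\delta_1=3\eta$. Multiplying (A.7) by $e^{U(y)-U(x)}$ and using (2.1) proves (ii). ∎

### A.4 Proof of Corollary 3.3

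Continue $\psi$ from $D$ to a holomorphic function $\psi_+$ on the convex set $\mathcal W$. When $\beta=0$, we have $b=\nabla\log(\psi_+e^U)$ there. Itô's formula in (2.2) gives

$$p_h^\delta(x,wy)=\frac{(\psi_+e^U)(wy+i\delta\rho)}{(\psi_+e^U)(x+i\delta\rho)}\,\phi_h(wy-x)\,\mathbb E\,e^{-\frac12\int_0^hq(Z_s)ds}.$$

Near a mirror $H$, let $\ell$ be an affine function vanishing on $H$ and increasing along $\rho$. On the shifted path, $\ell$ has positive imaginary part. Its argument therefore changes by $-\epsilon_H\pi$ at the crossing, in the limit $\delta\downarrow0$. Multiplying the contributions of all crossings gives $\psi_+(wy+i\delta\rho)\to\omega(w)\psi(y)$. Now apply (3.1). ∎

## B Proofs of the likelihood results

### B.1 Proof of Theorem 4.1

We expand the kernel in Fourier variables, in the manner of the deformation formula used in [13].

*Step 1: the series.* For $\operatorname{Im}\ell>0$,

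$$\frac1\ell=-i\int_0^\infty e^{is\ell}\,ds,\qquad\cot\ell=-i\Big(1+2\sum_{n\ge1}e^{2in\ell}\Big),$$

and the conjugate formulae hold for $\operatorname{Im}\ell<0$. Together with Assumption 3, these give

$$b_1(y+i\delta\rho)=\int e^{i\xi\cdot y}\,\hat b(\xi)\,\mu(d\xi),\qquad V(y+i\delta\rho)=\int e^{i\xi\cdot y}\,\hat V(\xi)\,\mu(d\xi).$$

Here $\mu$ is positive, $|\hat b|,|\hat V|\le1$, and $\int e^{a'|\xi|}\mu(d\xi)\le C$ for some $a'>0$, locally uniformly in $\delta$.

The parametrix series for $\Gamma_h$ is the Duhamel expansion in $b_1\cdot\nabla-V/2$ around the heat kernel. In its $n$th term, let $hu_1<\dots<hu_n$ be the interaction times and $\xi_1,\dots,\xi_n$ the Fourier variables. Put $u_0=0$, $u_{n+1}=1$ and

$$\tau_j=u_{j+1}-u_j,\qquad\theta_j=\sum_{l>j}\xi_l-\sum_lu_l\xi_l,\qquad Q=\frac12\sum_{j=0}^n\tau_j|\theta_j|^2.$$

The frequency on the $j$th time interval is $\bar\xi+\theta_j$, where $\bar\xi$ is the time average of the frequencies. Since $\sum\tau_j\theta_j=0$, the heat factors multiply to $e^{-h|\bar\xi|^2/2-hQ}$. The $j$th interaction contributes $i\hat b(\xi_j)\cdot(\bar\xi+\theta_j)-\hat V(\xi_j)/2$.

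Let $r=y-x$, and let $\Xi$ be a standard Gaussian vector. Integration over $\bar\xi$ produces the factor $\phi_h(r)$ and replaces $\bar\xi$ by $\Xi/\sqrt h-ir/h$. Thus

$$\frac{\Gamma_h(z,z')}{\phi_h(r)}=\sum_{n\ge0}\int du\int\mu^{\otimes n}(d\xi)\,e^{i\sum_l\xi_l\cdot(x+u_lr)}\,e^{-hQ}\,\mathbb E\prod_{j=1}^n\Big[\hat b(\xi_j)\cdot\big(r+i\sqrt h\,\Xi+ih\theta_j\big)-\frac h2\hat V(\xi_j)\Big],\tag{B.1}$$

where $u$ ranges over $0<u_1<\dots<u_n<1$. Moreover,

$$\sqrt{2Q}=\Big\|\sum_l\xi_l\big(\mathbf 1_{(0,u_l)}-u_l\big)\Big\|_{L^2(0,1)}\le\frac12\sum_l|\xi_l|.\tag{B.2}$$

*Step 2: the Borel transform of each term.* Expand the product in (B.1). Consider a term with $n_1,n_2,n_3,n_4$ factors containing $r,\Xi,\theta_j,\hat V$, respectively. It vanishes unless $n_2$ is even. Its dependence on $h$ is $h^me^{-hQ}$, with $m=n_2/2+n_3+n_4$.

We have $h^me^{-hQ}=\mathbb E\,E_m(R_h)$, where

$$E_m(\sigma)=\sum_{l\ge0}\frac{(-Q)^l(\sigma^2/2)^{m+l}}{l!\,(m+l)!}=\Big(\frac{\sigma^2}2\Big)^m\frac{J_m(\zeta)}{(\zeta/2)^m},\qquad\zeta=\sigma\sqrt{2Q}.$$

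The Bessel function $J_m$ satisfies the classical bound

$$|J_m(\zeta)|\le e^{|\operatorname{Im}\zeta|}\min\big(1,\ |\zeta/2|^m/m!\big).$$

Since $m!^{1/m}$ increases with $m$, this implies $|J_m(\zeta)|\le e^{|\operatorname{Im}\zeta|}|\zeta/2|^l/l!$ for $0\le l\le m$. Taking $l=m-n_3$ and using (B.2), we obtain, for $|\operatorname{Im}\sigma|<a'$,

$$Q^{n_3/2}|E_m(\sigma)|\le\frac{|\sigma|^{n_2+n_3+2n_4}}{(n_2/2)!\,n_4!}\exp\Big(\frac{a'}2\sum_l|\xi_l|\Big).\tag{B.3}$$

*Step 3: summation.* Let $I$ be the set of the $n_3$ indices carrying a factor $\theta_j$. The inequality of arithmetic and geometric means gives

$$\prod_{j\in I}|\theta_j|\le\Big(\frac{2Q}{n_3}\Big)^{n_3/2}\prod_{j\in I}\tau_j^{-1/2}.$$

Dirichlet's integral, with Euler's gamma function, gives

$$n_3^{-n_3/2}\int\prod_{j\in I}\tau_j^{-1/2}\,du=\frac{(\pi/n_3)^{n_3/2}}{\Gamma(n+1-n_3/2)}\le\frac{C^n}{n!}.$$

Also, $\mathbb E|\Xi|^{n_2}\le C^{n_2}(n_2/2)!$. Combining these bounds with (B.3), the transformed term, integrated over $u$ and $\xi$, is at most

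$$\frac{C^n\,|r|^{n_1}|\sigma|^{n_2+n_3+2n_4}}{n!\,n_4!}.$$

There are $n!/(n_1!\,n_2!\,n_3!\,n_4!)$ such terms. Their total over all $n_1,\dots,n_4$ is at most $e^{C(|r|+|\sigma|)}$.

After multiplication by $e^{U(z')-U(z)}$, the transformed series defines an even holomorphic function $\tilde{\mathcal B}$ on the strip, with the stated bound. Fubini's theorem gives (4.1) with $\tilde{\mathcal B}$ in place of $\mathcal B$.

*Step 4: the coefficients.* Half of the exponential moment remains unused in (B.3), so the same estimates hold for complex $r$ with small imaginary part. Therefore

$$F(h,z')=\mathbb E\,\tilde{\mathcal B}(R_h)=\int_0^\infty e^{-s}\,\tilde{\mathcal B}(\sqrt{2hs})\,ds$$

is smooth in $(h,z')$ up to $h=0$. Its $m$th Taylor coefficient $\tilde c_m$ at $h=0$ is the coefficient of $(\sigma^2/2)^m/m!$ in $\tilde{\mathcal B}$. The forward equation $\partial_h(\phi_hF)=\mathcal L^*(\phi_hF)$ gives

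$$(m+r\cdot\nabla-r\cdot b)\,\tilde c_m=\mathcal L^*\tilde c_{m-1},\qquad\tilde c_{-1}=0,\qquad\tilde c_0(z,z)=1.$$

Integrating along rays shows that the only smooth solution is (2.3). Hence $\tilde{\mathcal B}=\mathcal B$. ∎

### B.2 Proof of Theorem 4.2

Take $\delta<\delta_1/3$, with $\delta_1$ from the proof of Theorem 3.2. Theorem 4.1 holds uniformly for complex shifts $\delta'$ with $|\delta'-\delta|\le\delta/2$, because $\operatorname{Im}\delta'$ only translates $x$ and $y$. Choose $\kappa\le1$ with $\kappa\pi/2<a'$, and put $\Lambda=\kappa^2(\log M)^2/h$.

Fix $x,y\in\mathcal K$ and $w\in G$, and let $r=wy-x$. Define

$$F(\delta')=p_h^{\delta'}(x,wy),\qquad F_M(\delta')=\phi_h(r)\sum_{m\le M}\lambda_{M,m}\,c_m(x+i\delta'\rho,\,wy+i\delta'\rho).$$

The map $\Phi$ sends the unit disc into $|\operatorname{Im}\sigma|<\kappa\pi/2$. Write $\mathcal B(\Phi(\zeta))=\sum_l\beta_l\zeta^l$. Theorem 4.1 bounds this function by $Ce^{C|r|}(1-|\zeta|)^{-C}$, so Cauchy's estimates give $|\beta_l|\le Ce^{C|r|}l^C$ for $l\ge1$.

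By the definition of the weights,

$$F-F_M=\phi_h(r)\sum_{l>2M}\beta_l\,\mathbb E\tanh^l\frac{R_h}{2\kappa}.$$

We have $\tanh^l(\sigma/2\kappa)\le\exp(-le^{-\sigma/\kappa})$. Splitting the expectation at $\sigma=\frac\kappa2\log l$ gives

$$\mathbb E\tanh^l\frac{R_h}{2\kappa}\le e^{-\sqrt l}+e^{-\kappa^2(\log l)^2/8h}.$$

Consequently,

$$|F-F_M|\le Ce^{-|r|^2/4h}e^{-\Lambda/10}\qquad\text{for }|\delta'-\delta|\le\delta/2.\tag{B.4}$$

Let $\mathcal TF=\sum_{j\le n_M}(-\delta)^jF^{(j)}(\delta)/j!$. By Theorem 3.2(i), $F$ is holomorphic and bounded by $Ce^{-|r|^2/4h}$ on the disc of radius $2\delta$ around $\delta$. Cauchy's estimates, on this disc and on the disc in (B.4), give

$$|\mathcal TF_M-F(0)|\le Ce^{-|r|^2/4h}\big(2^{-n_M}+2^{n_M}e^{-\Lambda/10}\big)\le Ce^{-|r|^2/4h}e^{-\Lambda/30},$$

since $n_M=\lfloor\Lambda/20\rfloor$.

The orbit is uniformly separated, so these errors sum over $w$ to at most $Ce^{-\Lambda/30}$. By Theorem 3.2(i), the images omitted from (2.4) contribute at most $Ce^{-(\log M)^2/5h}$. Taking real parts and using (3.1) completes the proof. ∎

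### B.3 Proof of Corollary 4.3

Apart from $d$ and $h$, the constants in Theorems 3.2(i), 4.1 and 4.2 depend only on the quantities listed in Section 4.2 and on the chosen $\delta$ and $\kappa$. Theorem 4.2 is therefore uniform in $\alpha$.

Exhaust the interior of the state space by compact sets $\mathcal K_l$. Choose $\delta_l$, then $\kappa_l$, then $M_l$, so that the approximate transition density of $X$ is within $1/l$ of the true one on $\mathcal K_l^2\times\Theta$. For each interior sample, the pseudo-likelihoods (2.5) then converge to the exact likelihood uniformly on $\Theta$.

The limit is continuous on a compact set and has a unique maximiser, so $\hat\alpha_{N,l}\to\hat\alpha_N$ almost surely. Finally, choose $l_N$ such that $\mathbb P(|\hat\alpha_{N,l_N}-\hat\alpha_N|>1/N)\le1/N$. ∎
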